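# A Phase Transition for Policy Iteration with Value Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the policy optimization step of uncertainty-aware reinforcement learning. An actor maximizes the posterior mean of its own $Q$-values plus a multiple of their posterior standard deviation, possibly with entropy regularization. Earlier work computes the variance exactly with an uncertainty Bellman equation, but leaves open whether the resulting actor-critic loop can reach a fixed point. We show that the answer is decided, up to universal constants, by the ratio of the entropy temperature $\alpha$ to the largest bonus $B$. If $\alpha\ge CB$, the fixed point is unique, and warm-started policy iteration converges geometrically at a rate independent of the horizon and the size of the MDP. If $\alpha\le cB$, finding even a coarse approximation is PPAD-complete, with only two uncertain transitions. The hardness extends to every non-affine, Lipschitz, shift-equivariant way of combining an ensemble of critics. For the ensemble minimum, the critical temperature grows as the square root of the horizon.

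## 1 INTRODUCTION

A reinforcement learning (RL) agent that knows how uncertain its values are can seek that uncertainty in order to explore, or avoid it in order to act safely. Uncertainty Bellman equations (UBEs) make this uncertainty computable by dynamic programming. O'Donoghue et al. (2018) and Zhou et al. (2020) obtain upper bounds on the posterior variance of the values, and Luis et al. (2023a) obtain the variance itself.

These results solve policy *evaluation*. For *control*, Luis et al. (2023a,b) alternate evaluation with a greedy or entropy-regularized step on the mean plus $\lambda$ standard deviations. Their tabular implementation stops at convergence or after 40 iterations. On an acyclic MDP this is backward induction. Their experiments, however, use stationary policies in models with cycles. There, changing an action alters the uncertainty that justified the change, and the usual policy improvement argument fails. It is then unclear whether this loop, or any replacement, can efficiently find a policy that agrees with its own critic.

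**Our contribution.** We answer this question with matching bounds.

- For the exact variance, we prove uniqueness and geometric convergence once the temperature exceeds a universal multiple of the largest bonus (Theorem 1).
- Below a smaller universal multiple, the problem is PPAD-complete, for optimism and pessimism and at every sample size (Theorem 2).
- For a general index of an ensemble of critics, we prove a dichotomy: the index is an ordinary $Q$-function, or the low-temperature problem is PPAD-hard (Theorem 3).
- The critical temperature of a Lipschitz index is at most of order $(1-\gamma)^{-1/2}$ times the ensemble disagreement, and the minimum attains this order (Theorem 4).

**Related work.** Indices of the form mean plus or minus deviation are used for exploration (Ciosek et al., 2019) and offline RL (Ghasemipour et al., 2022; Luis et al., 2023b). We know of no convergence or complexity result for their fixed points. Other methods retain a Bellman optimality equation by changing the objective, either adding uncertainty to the reward (O'Donoghue, 2021) or nesting a risk measure (Lin et al., 2022).

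Sobel (1982) observed that variance lacks the monotonicity behind dynamic programming. NP-hardness is known for the *global* optimization of the mean and variance of the return (Mannor and Tsitsiklis, 2011) and of posterior percentiles (Delage and Mannor, 2010). The fixed points studied here always exist and need not be global optima. They are equilibria in the sense of time-inconsistent control (Björk and Murgoci, 2014; Bayraktar et al., 2025).

The closest hardness results concern stationary equilibria of general-sum stochastic games (Daskalakis et al., 2023; Jin et al., 2023). We borrow their idea of encoding gates by states, and show that a single agent with a nonlinear index can play both roles of a two-player game. Our reductions start from Pure-Circuit (Deligkas et al., 2022).

Contraction at high temperature is known for mean-field games, with thresholds that depend on the horizon (Cui and Koeppl, 2021). To remove the horizon, we adapt a norm and a change of measure from the theory of BMO martingales (Kazamaki, 1994), as used for quadratic backward equations by Tevzadze (2008). The singularity of the standard deviation at zero requires a separate argument.

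## 2 PROBLEM STATEMENT

Consider a finite MDP with known rewards $r$ and discount factor $\gamma\in(0,1)$, and let $H=1/(1-\gamma)$. Action sets may depend on the state. The transition function $p$ has posterior $\Phi$ with mean $\bar p$. A pair $(s,a)$ is *uncertain* if $p(\cdot\mid s,a)$ is not almost surely constant. The *transition graph* has an edge $s\to s'$ whenever $\bar p(s'\mid s,a)>0$ for some $a$.

**Assumption 1** (Independent transitions). The vectors $p(\cdot\mid s,a)$ are mutually independent.

**Assumption 2** (No uncertainty on cycles). If $(s,a)$ is uncertain and $\bar p(s'\mid s,a)>0$, then $s'\neq s$ and $s$ is not reachable from $s'$.

Assumption 2 weakens acyclicity by allowing cycles of known transitions. For a stationary policy $\pi$ and a temperature $\alpha\ge0$, define

$$Q^{\pi,p}(s,a)=r(s,a)+\gamma\sum_{s'}p(s'\mid s,a)V^{\pi,p}(s'),$$

$$V^{\pi,p}(s)=\sum_a\pi(a\mid s)Q^{\pi,p}(s,a)+\alpha\,\mathrm{Ent}(\pi(\cdot\mid s)).$$

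Let $\bar Q^\pi$ and $\bar V^\pi$ be the posterior means, and let $U^\pi$ be the posterior variance of $Q^{\pi,p}$. Under our assumptions each transition is independent of the values of its successors. This is the only consequence of acyclicity used by Luis et al. (2023a), so their UBE still has the solution $U^\pi$.

The upper bound of Zhou et al. (2020) solves

$$W^\pi(s,a)=\gamma^2w(s,a)+\gamma^2\sum_{s',a'}\bar p(s'\mid s,a)\pi(a'\mid s')W^\pi(s',a'),$$

where $w(s,a)=\mathbb V_\Phi[\sum_{s'}p(s'\mid s,a)\bar V^\pi(s')]$. The exact UBE replaces $w$ by $w-g$. The gap $g$ is non-negative and vanishes when the values of the successors are known. The *clipped* UBE, used in practice, replaces $w$ by $\max(0,w-g)$.

The actor uses the *index* $I^\pi=\bar Q^\pi+\lambda\sqrt{U^\pi}$. Policy iteration replaces each $\pi(\cdot\mid s)$ by a distribution $\nu$ that maximizes

$$J^\pi_s(\nu)=\sum_a\nu(a)I^\pi(s,a)+\alpha\,\mathrm{Ent}(\nu).\tag{1}$$

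For $\alpha=0$ this is the greedy step. For $\alpha>0$ it gives $\nu\propto\exp(I^\pi(s,\cdot)/\alpha)$, as in soft actor-critic (Haarnoja et al., 2018).

We call $\pi$ **$\varepsilon$-stable** if

$$\max_\nu J_s^\pi(\nu)-J_s^\pi(\pi(\cdot\mid s))\le\varepsilon\qquad\text{for every }s,\tag{2}$$

and **stable** if this holds with $\varepsilon=0$. Stable policies are the fixed points of the loop, and they exist by Kakutani's theorem. The size of the bonus is measured by

$$B=|\lambda|\max_{\pi,s,a}\sqrt{U^\pi(s,a)}.$$

## 3 THE PHASE TRANSITION

In this section we locate the temperature at which stable policies become hard to find. A *component* is a strongly connected component of the transition graph. The index in a component depends only on the policy there and downstream, so components can be processed in reverse topological order. Given the downstream policy, let $\pi_0$ be the policy that maximizes $\bar V^\pi$ in the current component. It is obtained by ordinary soft value iteration.

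**Theorem 1.** *There is a universal constant $C$ such that, under Assumptions 1 and 2, the following hold whenever $\alpha>0$ and $\alpha\ge CB$.*

1. *There is exactly one stable policy $\pi^\ast$.*
2. *Running $k$ steps of policy iteration in each component, starting from $\pi_0$, gives a $6B\,2^{-k}$-stable policy.*
3. *Start anywhere in a component, and stop on leaving it or with probability $1-\gamma$ at each step. The KL divergence of the trajectory law of $\pi^\ast$ from that of $\pi_0$ is at most $C(B/\alpha)^2$.*

*Proof.* See Appendix A.1. ∎

Neither the threshold nor the number of iterations depends on $\gamma$ or on the numbers of states and actions. Although the bonus acts at every step, it is the norm of a vector-valued martingale within each component. Its squared variations along a trajectory therefore sum to $O(B^2)$ in expectation, regardless of the horizon.

Part 3 shows the cost of this regime: inside a component, the bonus changes behavior by at most a constant number of nats. One would therefore like a guarantee for much stronger bonuses. The next theorem rules this out, unless every problem in PPAD, including finding a Nash equilibrium, has a polynomial-time algorithm.

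**Theorem 2.** *There is a universal constant $c>0$ with the following property. Fix rational $\gamma\in[1/2,1)$ and $\lambda\ne0$, and an integer $n\ge1$. Consider MDPs satisfying Assumptions 1 and 2 that have at most two actions per state, at most two uncertain pairs, each with a $\mathrm{Beta}(n,n)$ posterior, and*

$$B=\frac{|\lambda|\gamma}{2\sqrt{2n+1}}.$$

*For rational $0\le\alpha\le cB$ and $0<\varepsilon\le cB$, finding an $\varepsilon$-stable policy is PPAD-complete. The same holds with $U^\pi$ replaced by $W^\pi$ or by the solution of the clipped UBE.*

*Proof.* See Appendix A.2. ∎

For the exact variance, both ranges are optimal up to universal constants. The temperature cannot be raised, by Theorem 1. The accuracy cannot be relaxed either, because the optimal policy of the mean MDP, which ignores uncertainty altogether, is already $B$-stable. In particular, more data does not make greedy policy iteration easier relative to the size of its bonus.

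The difficulty comes from requiring a stationary policy to be greedy at every state. On the hard instances with $\alpha=0$ and $\lambda<0$, maximizing the mean plus $\lambda$ exact standard deviations at one initial state is a concave maximization over occupancy measures (Lemma 1). So the global optimum is tractable on instances where the fixed point is not.

### 3.1 Toy Example

Take $\gamma=2/3$, $\alpha=0$, and a state $s$ with two actions of zero reward. Action $a\in\{0,1\}$ returns to $s$ with probability $1/2$ and otherwise leads to an exit $e_a$. The values of the exits are independent, with equal means and standard deviation $6$. With $x=\pi(1\mid s)$,

$$U^\pi(s,1)=(1-x)^2+(2+x)^2,\qquad U^\pi(s,0)=x^2+(3-x)^2.$$

| $x$ | $U^\pi(s,0)$ | $U^\pi(s,1)$ |
|---|---|---|
| $0$ | $9$ | $5$ |
| $1/2$ | $6.5$ | $6.5$ |
| $1$ | $5$ | $9$ |

Both actions have the same mean. For $\lambda<0$, a deterministic actor always prefers the action it is not taking, so policy iteration cycles forever. For $\lambda>0$, all three policies in the table are stable.

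## 4 GENERAL ENSEMBLE INDICES

We now ask whether another summary of the uncertainty avoids the difficulty. Consider $N$ models with common transitions and rewards $r_1,\dots,r_N$. Let $Q^\pi_1,\dots,Q^\pi_N$ be their entropy-regularized $Q$-functions, and define stability by (1) and (2) with

$$I^\pi=f(Q_1^\pi,\dots,Q_N^\pi).$$

We assume that $f:\mathbb R^N\to\mathbb R$ is *shift-equivariant*, meaning $f(x+t\mathbf 1)=f(x)+t$. Examples are the mean plus a multiple of the standard deviation or variance, the minimum, quantiles, conditional value at risk, and entropic risk.

**Theorem 3.** *Fix rational $\gamma\in(0,1)$ and a locally Lipschitz, shift-equivariant $f$.*

1. *If $f$ is affine, the stable policies are the optimal policies of an ordinary MDP with temperature $\alpha$.*
2. *Otherwise there is $\varepsilon_0>0$ such that finding an $\varepsilon$-stable policy is PPAD-hard for all $\alpha,\varepsilon\le\varepsilon_0$. This holds with at most two actions per state and rewards bounded by a constant.*

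*Proof.* See Appendix B.1. ∎

Write $\Delta$ for an upper bound on $|Q_j^\pi(s,a)-Q^\pi_k(s,a)|$ over all $j,k,\pi,s,a$.

**Theorem 4.** *Let $\alpha>0$.*

1. *Suppose $f$ is shift-equivariant and 1-Lipschitz in the maximum norm. If $\alpha\ge32\Delta/\sqrt{1-\gamma}$, the stable policy is unique. It is found by iterating a $1/2$-contraction, each step of which solves a $\gamma$-contractive Bellman equation.*
2. *There is a universal $c>0$ such that, for fixed rational $\gamma\in[1/2,1)$, $\Delta>0$ and $\alpha\le c\Delta/\sqrt{1-\gamma}$, finding an $\varepsilon$-stable policy for the minimum of four critics is PPAD-hard for some constant $\varepsilon=\varepsilon(\gamma,\Delta,\alpha)>0$.*

*Proof.* See Appendix B.2. ∎

Thus the horizon-free threshold of Theorem 1 does not follow from Lipschitz continuity alone. Its proof uses the form of the exact variance under independent transitions.

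## 5 CONCLUSIONS

An exact and efficiently computable uncertainty critic does not by itself give a tractable control problem. For the exact posterior variance, the critical temperature is of the order of the largest bonus. For Lipschitz ensemble indices it can be larger by the square root of the horizon, and every non-affine index in the class of Theorem 3 is hard at low temperature.

The hardness results are worst-case statements about stationary policies. Theorem 1 uses a warm start and keeps uncertain transitions off cycles. The critical temperature for posteriors that violate Assumption 2 remains open.

---

# Supplementary Material

## A THEORY PROOFS

Throughout, $\lesssim$ hides universal constants and $\|\cdot\|$ is the Euclidean norm. We write $x=y\pm e$ for $|x-y|\le e$.

### A.1 Proof of Theorem 1

We first express the standard deviation as the norm of a non-negative vector. Let $\mu^\pi(s,a;j)$ be the expected discounted number of visits to the pair $j$, starting from $(s,a)$, in the mean MDP.

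**Lemma 1.** *Under Assumptions 1 and 2, $\bar Q^\pi=Q^{\pi,\bar p}$ and*

$$U^\pi(s,a)=\sum_{j\text{ uncertain}}\mu^\pi(s,a;j)^2\,\omega_j^\pi,$$

*where $\omega^\pi_j\ge0$ depends on $\pi$ only at states reachable after taking $j$. Both quantities can be computed in polynomial time from the means and covariances of the transitions.*

*Proof.* Put $\zeta_j=\gamma(p_j-\bar p_j)\cdot V^{\pi,p}$. The Bellman equation reads $Q^{\pi,p}=r+\gamma\bar pV^{\pi,p}+\zeta$, so

$$Q^{\pi,p}(s,a)=Q^{\pi,\bar p}(s,a)+\sum_j\mu^\pi(s,a;j)\zeta_j.$$

The values of the successors of $j$ do not depend on $p_j$. Hence $\zeta_j$ has mean zero given all other transitions. Of two distinct uncertain pairs $j,k$, at least one, say $j$, cannot be taken after the other. Then $\zeta_k$ does not depend on $p_j$, and $\mathbb E[\zeta_j\zeta_k]=0$. The formulas follow with $\omega_j^\pi=\mathbb E\zeta_j^2$.

Finally,

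$$\omega_j^\pi=\gamma^2\sum_{s',s''}\mathrm{Cov}[p_j(s'),p_j(s'')]\;\mathbb E[V^{\pi,p}(s')V^{\pi,p}(s'')].$$

By the same expansion, the last expectation is affine in the $\omega_k^\pi$ of later pairs. This is a triangular linear system. ∎

**Reduction to one component.** Rescale so that $\alpha=1$, and put $\beta=B/\alpha$. Fix a component $\mathcal C$ and any downstream policy. For $s,s'\in\mathcal C$ let $P(s'\mid s,a)=\gamma\bar p(s'\mid s,a)$. This defines a chain that is killed with probability $\iota(s,a)=1-\sum_{s'}P(s'\mid s,a)\ge1-\gamma$. For a function $g$ on pairs, write $\pi g(s)=\sum_a\pi(a\mid s)g(s,a)$.

The mean critic, now written $Q^\pi$, satisfies

$$Q^\pi=r+PV^\pi,\qquad V^\pi=\pi(Q^\pi-\log\pi),$$

where $r$ includes the downstream values. By Lemma 1, the bonus is $b^\pi=\mathrm{sign}(\lambda)\|Y^\pi\|$, where

$$Y^\pi(s,a)=\Big(|\lambda|\,\mu^\pi(s,a;j)\sqrt{\omega_j}\Big)_j.$$

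The relevant $\omega_j$ are fixed by the downstream policy, since an uncertain pair always leaves its component. For the same reason,

$$Y^\pi=\iota Z+P(\pi Y^\pi)\tag{3}$$

for a fixed function $Z$ with non-negative coordinates and $\|Z\|\le\beta$. Indeed, at an uncertain pair $P=0$ and $Z=Y^\pi$. At a known pair, $\iota Z$ is the contribution of the successors outside $\mathcal C$, whose total weight is at most $\iota$. Thus $Y^\pi$ is the expectation of $Z$ at the last pair before killing.

For a function $c$ on states and a function $g$ on pairs, both possibly vector-valued, define

$$N_\pi(c)=\max_s\mathbb E_s^\pi\sum_t\|c(s_t)\|,\qquad \mathrm{var}_\pi g=\pi\|g-\pi g\|^2,$$

$$|g|_\pi=\|g\|_\infty+N_\pi(\mathrm{var}_\pi g)^{1/2}.$$

The sum runs until killing. The expression $|\cdot|_\pi$ is a norm. If $u$ is scalar with $\pi u=0$, Cauchy–Schwarz gives

$$N_\pi(\pi(ug))\le N_\pi(\mathrm{var}_\pi u)^{1/2}\,N_\pi(\mathrm{var}_\pi g)^{1/2}.\tag{4}$$

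The next lemma bounds value functions in this norm, with no factor of $H$.

**Lemma 2.** *Suppose $v=c+\pi q$ and $q=\iota Z+Pv$, for any $c$ and $Z$. Let $K=N_\pi(c)+\|Z\|_\infty$. Then $\|v\|_\infty\le K$ and $|q|_\pi\le3K$.*

*Proof.* The function $v$ is the expected sum of $c$ plus the final $Z$. So $v$ and $q$ are bounded by $K$. By convexity,

$$\mathrm{var}_\pi q=\pi\|q\|^2-\|v-c\|^2\le\pi(\iota\|Z\|^2)+\big(\pi P\|v\|^2-\|v\|^2\big)+2K\|c\|.$$

Sum along the chain and take expectations. The first term contributes at most $\|Z\|_\infty^2$, and the second telescopes to a non-positive number. Hence $N_\pi(\mathrm{var}_\pi q)\le2K^2$. ∎

**Lemma 3.** *There is a universal $\rho_0>0$ such that the following holds. If $\nu$ has full support, $|g|_\nu\le\rho_0$ and $\pi\propto\nu e^g$, then $N_\pi\le2N_\nu$ and $N_\nu\le2N_\pi$. Consequently $|\cdot|_\pi$ and $|\cdot|_\nu$ agree up to universal factors.*

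*Proof.* First consider any two policies with $N_\pi(\chi^2(\pi'\|\pi))\le1/36$. For $c\ge0$, let $v=c+\pi'Pv$ and $q=Pv$. Then $v=c'+\pi q$ with $c'=c+(\pi'-\pi)q$. We have $|(\pi'-\pi)q|^2\le\chi^2(\pi'\|\pi)\,\mathrm{var}_\pi q$, so Lemma 2 gives

$$N_\pi(c')\le N_\pi(c)+\tfrac16\cdot3N_\pi(c').$$

Therefore $N_{\pi'}(c)=\|v\|_\infty\le N_\pi(c')\le2N_\pi(c)$.

Now let $\pi\propto\nu e^g$ with $\|g\|_\infty\le1/4$. Then $\pi/\nu\in[1/2,2]$, so variances under the two policies agree within a factor of two. Both $\chi^2$ divergences are $\lesssim\mathrm{var}_\nu g$. For small $\rho_0$, the first paragraph gives $N_\pi\le2N_\nu$. This makes $N_\pi(\chi^2(\nu\|\pi))\lesssim\rho_0^2$, and a second application gives $N_\nu\le2N_\pi$. ∎

The main estimate controls the derivative of the bonus, including where the variance is arbitrarily small.

**Lemma 4.** *We have $|b^\pi|_\pi\le3\beta$. Along a smooth path of fully supported policies, let $u$ be the derivative of $\log\pi$. Then $b^\pi$ is differentiable and $|\dot b|_\pi\lesssim\beta|u|_\pi$.*

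*Proof.* By (3) and Lemma 2, $|Y|_\pi\le3\beta$. The first claim follows because the Euclidean norm is 1-Lipschitz. Since $Z\ge0$, the pairs with $Y(s,a)=0$ are the same for all fully supported policies, so $b$ is differentiable. By homogeneity, assume $\beta=|u|_\pi=1$ and $\lambda>0$.

*Step 1: the derivative of $Y$.* We have $\dot Y=Pv$, where $v=\pi(uY)+\pi\dot Y$. By (4) and Lemma 2, $|\dot Y|_\pi\le9$.

*Step 2: a pointwise bound.* The likelihood-ratio formula gives $\dot Y(s,a)=\mathbb E[ZS]$, where $Z$ is evaluated at the last pair and $S=\sum_{t\ge1}u(s_t,a_t)$ is a martingale sum. The Burkholder–Rosenthal inequality (Burkholder, 1973) gives

$$\mathbb ES^4\lesssim\mathbb E\Big(\sum_{t\ge1}\mathrm{var}_\pi u(s_t)\Big)^2+\mathbb E\sum_{t\ge1}u(s_t,a_t)^4\le3.$$

Here we used $\|u\|_\infty\le1$ and the bound $\mathbb E(\sum_tc(s_t))^2\le2N_\pi(c)^2$, which follows from the Markov property.

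For every $\tau>0$ we have $|S|\le\tau+S^4/\tau^3$. As $Z$ has non-negative coordinates, $\|\dot Y\|\le\tau\|Y\|+\mathbb ES^4/\tau^3$. Choosing $\tau=\|Y\|^{-1/4}$ yields

$$\|\dot Y(s,a)\|\lesssim\|Y(s,a)\|^{3/4}.\tag{5}$$

*Step 3: a weighted variance bound.* At a state $s$, write $y_a=Y(s,a)$, $\bar y=\pi Y(s)$ and $M_a=\max(\|y_a\|,\|\bar y\|)$. Define

$$E(s)=\sum_a\pi(a\mid s)\frac{\|y_a-\bar y\|^2}{M_a^{1/2}},$$

with $0/0=0$. The convex $C^1$ function $\Psi(y)=\|y\|^{3/2}$ has Hessian at least $\frac34\|y\|^{-1/2}$ times the identity away from zero. Taylor's formula, followed by (3) and convexity, gives

$$\tfrac38E\le\pi\Psi(Y)-\Psi(\pi Y)\le\pi(\iota\Psi(Z))+\pi P\Psi(\pi Y)-\Psi(\pi Y).$$

Telescoping as in Lemma 2 shows that $N_\pi(E)\le8/3$.

*Step 4: conclusion.* Let $e_a=y_a/\|y_a\|$ and $\bar e=\bar y/\|\bar y\|$, again with $0/0=0$. Then $\dot b(s,a)=\langle e_a,\dot Y(s,a)\rangle$, so $\|\dot b\|_\infty\le9$. Moreover,

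$$\dot b(s,a)-\langle\bar e,\pi\dot Y(s)\rangle=\langle e_a-\bar e,\dot Y(s,a)\rangle+\langle\bar e,\dot Y(s,a)-\pi\dot Y(s)\rangle.$$

If $y_a=0$, the first term on the right vanishes. Otherwise $\|e_a-\bar e\|\le2\|y_a-\bar y\|/M_a$, and by (5) the square of that term is $\lesssim\|y_a-\bar y\|^2/M_a^{1/2}$. Hence $\mathrm{var}_\pi\dot b\lesssim E+\mathrm{var}_\pi\dot Y$. Steps 1 and 3 finish the proof. ∎

Fix a fully supported reference policy $\nu$, with soft advantage $A=Q^\nu-\log\nu-V^\nu$. For $\pi\propto\nu e^g$, one step of policy iteration gives the policy proportional to $\nu e^{F(g)}$, where

$$F(g)=A+P(V^\pi-V^\nu)+b^\pi.$$

**Lemma 5.** *There is a universal $\rho\in(0,\rho_0]$ such that, if $|A|_\nu\le\rho/8$ and $\beta\le\rho/8$, then $F$ is a $1/2$-contraction of the ball $\{|g|_\nu\le\rho\}$ into itself. Its fixed point has norm at most $2|A|_\nu+6\beta$.*

*Proof.* On this ball, Lemma 3 lets us pass between the norms of $\pi$ and $\nu$. Let $q=P(V^\pi-V^\nu)$. Then

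$$V^\pi-V^\nu=\big(\pi A-\mathrm{KL}(\pi\|\nu)\big)+\pi q.$$

Since $\nu A=0$, the term in parentheses has absolute value $\lesssim\mathrm{var}_\nu A+\mathrm{var}_\nu g$. Lemma 2 gives $|q|_\pi\lesssim\rho^2$.

Differentiate in a direction $\dot g$, so that $u=\dot g-\pi\dot g$. The function $Q^\pi-\log\pi$ differs from $A+q-g$ by a function of the state. Thus

$$\dot V=\pi\big(u(A+q-g)\big)+\pi\dot q,\qquad\dot q=P\dot V.$$

By (4) and Lemma 2, $|\dot q|_\pi\lesssim\rho|u|_\pi$. Together with Lemma 4, this gives $|\dot F|_\nu\lesssim(\rho+\beta)|\dot g|_\nu$. Choose $\rho$ so that the resulting factor is at most $1/2$. The ball is convex and $|F(0)|_\nu\le|A|_\nu+3\beta\le\rho/2$, which proves both claims. ∎

*Proof of Theorem 1.* Take $\beta$ below a small universal constant. Apply Lemma 5 with $\nu=\pi_0$, for which $A=0$. The fixed point $g^\ast$ defines a stable policy $\pi^\ast$ in the component.

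The iterates from $g_0=0$ satisfy $|g_{k+1}-g_k|_\nu\le3\beta2^{-k}$. The gap (2) of $\pi_k$ equals $\mathrm{KL}(\pi_k\|\pi_{k+1})$, which is at most $2\|g_{k+1}-g_k\|_\infty$. Later changes in upstream components do not affect this gap, so part 2 follows. Since $|g^\ast|_\nu\le6\beta$, Lemma 3 gives $N_{\pi^\ast}(\mathrm{KL}(\pi^\ast\|\pi_0))\lesssim\beta^2$. This is part 3, by the chain rule.

For uniqueness, let $\pi$ be any stable policy in the component. It has full support, and its soft advantage is $-(b^\pi-\pi b^\pi)$, whose $\pi$-norm is at most $6\beta$. Apply Lemma 5 with reference $\pi$ and with the bonus set to zero. We obtain a policy proportional to $\pi e^g$, with $|g|_\pi\le12\beta$, that is stable without a bonus. Its value solves the soft Bellman optimality equation, so this policy is $\pi_0$.

Thus $\pi\propto\pi_0e^{-g}$, and $|g|_{\pi_0}\lesssim\beta$ by Lemma 3. For small $\beta$, the point $-g$ lies in the ball of the map $F$ with reference $\pi_0$ and the original bonus. Since $\pi$ is stable, $F(-g)$ also represents $\pi$. As $F$ depends only on the policy represented, $F(-g)$ is a fixed point in the ball. Hence $\pi=\pi^\ast$. Induction over the components proves part 1. ∎

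### A.2 Proof of Theorem 2

An instance of Pure-Circuit is a set of nodes, each of which is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to two rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022).

We use a real-valued version. A *threshold network* has nodes of types $1$ and $2$, and $i'$ denotes the type other than $i$. Each node $v$ has one or two inputs of the other type, a threshold $\tau_v\in\{1/4,1/2,3/4\}$ and a sign $\varsigma_v\in\{\pm1\}$. Given values $x_v\in[0,1]$, let $\bar x_v$ be the average over the inputs of $v$. The values form a solution if, for every $v$,

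$$\varsigma_v(\bar x_v-\tau_v)\ge\tfrac18\ \Rightarrow\ x_v\ge\tfrac78,\qquad \varsigma_v(\bar x_v-\tau_v)\le-\tfrac18\ \Rightarrow\ x_v\le\tfrac18.\tag{6}$$

**Lemma 6.** *Solving threshold networks is PPAD-hard.*

*Proof.* Make two copies $v^1,v^2$ of each circuit node, one of each type. The node $v^2$ reads $v^1$, with threshold $1/2$ and sign $+1$. The node $v^1$ reads the type-2 copies of the inputs of its gate. For NOR, use threshold $1/4$ and sign $-1$. For the two outputs of PURIFY, use thresholds $1/4$ and $3/4$ and sign $+1$.

Decode $v$ as $0$ if $x_{v^2}\le1/8$, as $1$ if $x_{v^2}\ge7/8$, and as $\bot$ otherwise. For NOR, the input average is at most $1/8$ if both inputs are $0$, and at least $7/16$ if either is $1$. For PURIFY, every input is at distance at least $1/4$ from one threshold, and a Boolean input clears both thresholds on the same side by at least $1/8$. In each case (6) forces the required values. ∎

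A *gate MDP* has inner states, two exits $e_0,e_1$, and a parameter $\kappa$. The exits and all later states have a single action. Every inner pair $(s,a)$ moves to an inner state with probability $\kappa$. Otherwise it exits, to $e_1$ with conditional probability $q(s,a)$.

Let $G^\pi$ be the $Q$-function that counts only rewards and entropy at inner states. For $\gamma'\in\{\gamma,\gamma^2\}$, put $\eta=\kappa\gamma'$ and define

$$z^\pi(s,a)=(1-\eta)q(s,a)+\eta\,\mathbb E[z^\pi(s',a')\mid s'\text{ is inner}].$$

The $\gamma'$-discounted probabilities of reaching $e_1$ and $e_0$ are then $\vartheta z^\pi$ and $\vartheta(1-z^\pi)$, where $\vartheta=\gamma'(1-\kappa)/(1-\eta)$.

**Lemma 7.** *Suppose the index at inner states is $G^\pi+\varphi(z^\pi)$ plus a constant. Let $z_1,z_2,m_1,m_2$ and $\kappa,h>0$ be rational, and put*

$$M=\max_i|m_i|,\qquad d_i=\gamma'm_i-\gamma m_{i'},\qquad d=\min_i|d_i|.$$

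*Assume $d>0$, $\kappa\le d/(224M)$, $[z_i-\kappa,\,z_i+\kappa+2h]\subseteq[0,1]$, and*

$$|\varphi(z_i+y)-\varphi(z_i)-m_iy|\le\kappa hd/64\qquad(0\le y\le2h,\ i=1,2).\tag{7}$$

*Then finding an $\varepsilon$-stable policy is PPAD-hard for $\alpha,\varepsilon\le\kappa hd/256$.*

*Proof.* Given a threshold network, create an inner state with actions $\{0,1\}$ for each node. Add two inner states $o_1,o_2$. The state $o_i$ has one action, zero reward and $q=z_i$, and its only inner successor is itself. Thus $z^\pi=z_i$ and $G^\pi=0$ there.

Let $v$ have type $i$. Its *reading action* $a_v$ is $1$ if $\varsigma_vd_i>0$, and $0$ otherwise. The inner successor of $a_v$ is a uniformly random input of $v$, and that of the other action is $o_{i'}$. Set

$$q(v,a)=\frac{z_i+ah-\eta z_{i'}}{1-\eta}\in[0,1],\qquad r(v,a)=-m_iha-\mathbf 1\{a=a_v\}\,\kappa hd_i\tau_v.$$

Fix a policy and let $x_v=\pi(1\mid v)$. Let $\zeta(v)=\pi z^\pi(v)-z_i$, and let $G(v)$ be the state value associated with $G^\pi$. Bars denote averages over inputs. By construction,

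$$z^\pi(v,a)=z_i+ah+\mathbf 1\{a=a_v\}\,\eta\bar\zeta_v.$$

Hence $0\le\zeta\le h/(1-\eta)\le2h$, and $\zeta(v)=hx_v\pm2\kappa h$.

Since $|d_i|\le2M$, we have $\kappa\le1/112$ and $\alpha\le\kappa hM$. The Bellman equation gives

$$G(v)=-m_ihx_v\pm(3\kappa hM+\kappa\|G\|_\infty).$$

It follows that $\|G\|_\infty\le2hM$, and so $G(v)=-m_ihx_v\pm5\kappa hM$.

Now substitute (7) into the index. The terms $m_iha$ cancel, leaving

$$\begin{aligned}I^\pi(v,a_v)-I^\pi(v,1-a_v)&=\kappa\big(-hd_i\tau_v+\gamma\bar G_v+\gamma'm_i\bar\zeta_v\big)\pm\kappa hd/32\\&=\kappa hd_i(\bar x_v-\tau_v)\pm\big(7\kappa^2hM+\kappa hd/32\big).\end{aligned}$$

The last error is at most $\kappa hd/16$. If $|\bar x_v-\tau_v|\ge1/8$, the action required by (6) therefore has the larger index by at least $\kappa hd/16$. Entropy contributes at most $\alpha$ to (1). So an $\varepsilon$-stable policy gives the other action probability at most $16(\varepsilon+\alpha)/(\kappa hd)\le1/8$. Thus $x$ solves the network. ∎

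*Proof of Theorem 2.* Let each exit move with a $\mathrm{Beta}(n,n)$ probability to a state that pays $1$ and terminates. Otherwise the exit terminates without reward. The two exit values are independent, with mean $\gamma/2$ and standard deviation $\sigma=\gamma/(2\sqrt{2n+1})$. Assumptions 1 and 2 hold, and $B=|\lambda|\sigma$.

*Exact variance.* Take $\gamma'=\gamma$. The index has the form required by Lemma 7, with

$$\varphi(z)=\lambda\sigma\vartheta\sqrt{z^2+(1-z)^2}.$$

Take $z_1=1/4$, $z_2=3/4$ and $m_i=\varphi'(z_i)$. Then $m_1=-m_2$, so $d=2\gamma M\ge M$.

*Upper bound and clipped UBE.* Make the transition at $e_0$ known, with probability $1/2$, and take $\gamma'=\gamma^2$. For $W^\pi$ we obtain $\varphi(z)=\lambda\sigma\sqrt{\vartheta z}$. Take $z_1=1/32$, $z_2=1/2$ and $m_i=\varphi'(z_i)$. Then $m_1=4m_2$, and

$$d=\gamma|m_2|\min(4\gamma-1,\,4-\gamma)\ge M/8.$$

The clipped UBE has the same solution on this instance, because $w=0$ at known pairs and $g=0$ at the uncertain pair.

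In both cases take $\kappa=1/2000$. Then $\vartheta\in[1/5,1]$, both $M$ and $d$ are of order $B$, and $|\varphi''|\lesssim B$ near $z_1$ and $z_2$. A small universal $h$ satisfies (7) with half the allowed error. This slack lets us round the slopes to rationals. Lemma 7 now gives hardness for $\alpha,\varepsilon\le cB$.

*Membership.* Let $\alpha'=\alpha$ if $\alpha>0$, and $\alpha'=\varepsilon/2$ otherwise. The map $\pi\mapsto\mathrm{softmax}(I^\pi/\alpha')$ sends a product of simplices to itself. By Lemma 1 and the linear UBEs, it can be evaluated to any precision in polynomial time. It is Hölder continuous with a constant of polynomial bit length. Finding a point that such a map moves by at most a prescribed amount is in PPAD (Etessami and Yannakakis, 2010). With two actions, the softmax maximizes (1) to within $\varepsilon/2$. Since (1) is Hölder continuous in $\nu$, a sufficiently accurate approximate fixed point is $\varepsilon$-stable. ∎

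## B THEORY EXTENSIONS

### B.1 Proof of Theorem 3

If $f$ is affine, shift-equivariance forces its coefficients $w_j$ to sum to one. Up to a constant, the index is then the regularized $Q$-function of the reward $\sum_jw_jr_j$. Stability is the Bellman optimality equation for that reward.

Otherwise, by continuity, there are rational $y_0,y_1\in\mathbb R^N$ for which $\varphi(z)=f((1-z)y_0+zy_1)$ is not affine on $[0,1]$. This function is Lipschitz, so it is the integral of its derivative. It therefore has two points of differentiability $z_1,z_2\in(0,1)$ with different derivatives $m_1,m_2$.

Take $\gamma'=\gamma$, so that $d=\gamma|m_1-m_2|>0$. Choose $\kappa$ small, and then $h$ small, so that the hypotheses of Lemma 7 hold with slack. Round the parameters to rationals.

In the gate MDP, give all models the same inner rewards, and let $e_a$ pay the reward vector $y_a/\vartheta$ and terminate. The vector of critics at an inner pair is

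$$G^\pi\mathbf 1+(1-z^\pi)y_0+z^\pi y_1.$$

Its index is $G^\pi+\varphi(z^\pi)$, and Lemma 7 applies. ∎

### B.2 Proof of Theorem 4

**Part 1.** Rescale so that $\alpha=1$, and assume without loss of generality that $f(0)=0$. We use the notation of Appendix A.1 with $P=\gamma p$, and write $[g]=N_\pi(\mathrm{var}_\pi g)^{1/2}$. The expected lifetime of the chain is $H$, so $[g]\le\sqrt H\|g\|_\infty$.

Let $D_j^\pi=Q_j^\pi-Q_1^\pi$. The index is $Q_1^\pi+b^\pi$, where $b^\pi=f(D_1^\pi,\dots,D_N^\pi)$ lies in the cube $\{\|b\|_\infty\le\Delta\}$.

*Frozen bonus.* Fix $b$ in this cube, and consider the equation

$$V=\pi(Q-\log\pi),\qquad Q=r_1+PV,\qquad\pi=\mathrm{softmax}(Q+b).$$

The derivative of $\pi(Q-\log\pi)(s)$ with respect to $Q(s,a)$ is $\pi(a\mid s)(1-b(s,a)+\pi b(s))$. These numbers sum to one, and are non-negative since $\Delta\le1/2$. The equation is therefore $\gamma$-contractive. It has a unique solution $\pi_b$, which is smooth in $b$ by the implicit function theorem. Stable policies correspond exactly to fixed points of $b\mapsto b^{\pi_b}$.

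*Response of the policy.* Differentiate in a direction $\dot b$, and let $u$ be the derivative of $\log\pi_b$. Then $u$ is the centered version of $\dot Q+\dot b$, and $\dot V=-\pi(ub)+\pi\dot Q$. By (4) and Lemma 2,

$$[u]\le3\Delta\sqrt H\,[u]+\sqrt H\|\dot b\|_\infty.$$

Hence $[u]\le2\sqrt H\|\dot b\|_\infty$.

*Response of the critics.* Let $Q^+,V^+$ be the unregularized optimal values for the reward $r_j-r_1$. Put $g=V^+-Q^+$ and $v=V^+-\pi D_j^\pi$. Both take values in $[0,2\Delta]$, and

$$v=\pi g+\pi Pv,\qquad D_j^\pi=V^+-g-Pv.$$

Thus $N_\pi(\pi g)\le2\Delta$. This gives $[g]\le2\Delta$, and $[Pv]\le6\Delta$ by Lemma 2. So $[D_j^\pi]\le8\Delta$.

The derivative $\dot D_j$ is $P$ applied to the value of the state reward $\pi(uD_j^\pi)$. By (4),

$$\|\dot D_j\|_\infty\le8\Delta[u]\le16\Delta\sqrt H\|\dot b\|_\infty\le\tfrac12\|\dot b\|_\infty.$$

As $f$ is 1-Lipschitz, $b\mapsto b^{\pi_b}$ is a $1/2$-contraction of the cube.

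**Part 2.** We simulate each node of a threshold network by a majority vote over about $H$ slightly biased decisions.

*Parameters.* Let $T$ be the largest odd integer not exceeding $H$. Then $T\ge H/3$ and $\gamma^T\ge1/4$. Let $\mathcal M(\xi)$ be the expected sign of a sum of $T$ independent signs with mean $\xi$. It is odd and increasing, with

$$\mathcal M'(\xi)=\Lambda(1-\xi^2)^{(T-1)/2},\qquad\Lambda=T\,2^{1-T}\binom{T-1}{(T-1)/2}\ge\frac{\sqrt T}2.$$

For a small rational $\delta>0$, set

$$R=\Delta/9,\qquad\kappa=1/100,\qquad\ell=\alpha\delta,\qquad\Gamma=\gamma^TR\Lambda\delta.$$

The ratio $\Gamma/\ell\ge R\sqrt T/(8\alpha)$ does not depend on $\delta$. It is at least $4000$ when $c$ is small enough. We choose $\delta$, and then $\varepsilon$, small in terms of $\gamma,\Delta,\alpha$ only. In particular, $T\ell+\Gamma\le R$.

*Construction.* Write the four critics as $c_1+d_1$, $c_1-d_1$, $c_2+d_2$ and $c_2-d_2$, and specify rewards in these coordinates. Entropy is added to both $c_1$ and $c_2$.

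A node $v$ of type $i$ has states $(v,t,w)$ for $0\le t\le T$, starting from $(v,0,0)$. For $t<T$, the action $a\in\{\pm1\}$ pays $\ell a$ to $d_i$ and moves to $(v,t+1,w+a)$. At $t=T$ there is a single action, which pays

$$4R\ \text{ to }c_{i'},\qquad-\varsigma_vR\,\mathrm{sign}(w)\ \text{ to }d_{i'},\qquad-\kappa\gamma\Gamma(2\tau_v-1)\ \text{ to }d_i.$$

With probability $\kappa$ it then moves to the start of a uniformly random input of $v$. Otherwise it terminates.

Under every policy, $|d_1|,|d_2|\le2R$ and $|c_1-c_2|\le5R$. So the critics differ by at most $9R=\Delta$. At time $t$ in a node of type $i$,

$$c_{i'}-c_i\ge\gamma^{T-t}(4-5\kappa)R,\qquad|d_{i'}|\le\gamma^{T-t}(1+2\kappa)R.$$

The minimum of the four critics there is therefore $c_i-|d_i|$.

*Single decisions.* Fix an $\varepsilon$-stable policy, and let $\xi$ denote the mean action at a state. Let $L_v$ be the value of $d_i$ at $(v,T,w)$, which does not depend on $w$. With $\mathrm{clip}$ denoting projection onto $[-1,1]$, we claim that at $(v,t,w)$,

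$$\xi/\delta=-\mathrm{clip}\big(\gamma^{T-t}L_v/\ell\big)\pm0.01.\tag{8}$$

We argue by backward induction on $t$, so we may assume $|\xi|\le2\delta$ at later states of the node. The entropy at each of them is within $\xi^2$ of $\log2$. Hence $c_i$ differs between the two actions by at most $4\alpha T\delta^2=4T\delta\ell$. For action $a$, we have $d_i=\ell a+\gamma^{T-t}L_v\pm2T\delta\ell$. Since $|y+\ell|-|y-\ell|=2\ell\,\mathrm{clip}(y/\ell)$, the two indices satisfy

$$I_+-I_-=-2\ell\,\mathrm{clip}\big(\gamma^{T-t}L_v/\ell\big)\pm8T\delta\ell.$$

By stability and Pinsker's inequality,

$$\xi=\tanh\big((I_+-I_-)/(2\alpha)\big)\pm\sqrt{2\varepsilon/\alpha}.$$

This proves (8) for small $\delta$ and $\varepsilon$.

*The vote.* Let $y_v=-\mathbb E[\mathrm{sign}(w_T)]/(\Lambda\delta)$ for the walk started at $(v,0,0)$. If all its conditional means lie in $[\xi_1,\xi_2]$, monotone coupling places $\mathbb E[\mathrm{sign}(w_T)]$ in $[\mathcal M(\xi_1),\mathcal M(\xi_2)]$. So (8) gives $|y_v|\le1.01$ and, for small $\delta$,

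$$L_v\ge4\ell\ \Rightarrow\ y_v\ge0.98,\qquad L_v\le-4\ell\ \Rightarrow\ y_v\le-0.98.\tag{9}$$

Define $x_v=(1+\mathrm{clip}(\varsigma_vy_v))/2$.

*Propagation.* Let $D$ be the largest value of $|d_1|$ or $|d_2|$ over the start states of all nodes. At the start of a node $v$ of type $i$,

$$d_{i'}=\Gamma\varsigma_vy_v\pm\kappa D,\qquad|d_i|\le2T\delta\ell+\kappa(\Gamma+D).$$

Hence $D\le2\Gamma$, and $d_{i'}=\Gamma(2x_v-1\pm0.03)$ at that state. Applying this to the inputs of $v$ gives

$$L_v=\kappa\gamma\Gamma\big(2(\bar x_v-\tau_v)\pm0.03\big).$$

If $|\bar x_v-\tau_v|\ge1/8$, then $L_v$ has the sign of $\bar x_v-\tau_v$, and $|L_v|\ge\Gamma/1000\ge4\ell$. By (9), the values $x_v$ satisfy (6). They are computable from the policy in polynomial time, so Lemma 6 completes the proof. ∎
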